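# Signed two-point interpolation for nonlinear wavelet regression with sparse random design

Claude

*Autonomous unpublished manuscript*

We show that interpolating randomly placed data need not inflate the variance of a nonlinear wavelet estimator, even when only the two adjacent responses are used at each point, provided the weights may be negative. A two-term formula for mean integrated squared error is derived for piecewise-smooth targets, using clipped detail coefficients and nonrandom resolution levels in a stated range. The errors need only have bounded variance. The design density may be rough and may vanish, as long as its reciprocal is integrable and obeys a growth condition at the break points of the target. Among two-point rules with weights in $[-\omega,1+\omega]$ we identify one with the least variance factor, $d(\omega)$, and prove that $d(\omega)-1\sim c\,\omega^{-2/3}$ as $\omega\to\infty$, where $c$ is an integral of Airy functions. If $\omega$ grows slowly with sample size, the factor is 1.

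*Key words and phrases.* Airy function, mean squared error, piecewise smooth, sparse design, taut string, threshold, variance inflation.

## 1. Introduction

Wavelet thresholding is most easily applied on a regular grid, and a simple way of extending it to random design is to interpolate the data first. Hall and Turlach (1997, Theorem 2.1) determined what this costs. For a target $g$ with $r$ piecewise-continuous derivatives, design density $f$, error variance $\sigma^2$ and primary resolution level $p$, their formula is

$$
\int E(\hat g-g)^2=d_\nu\, n^{-1}p\int\sigma^2f^{-1}+D_2\,p^{-2r}+o(n^{-1}p+p^{-2r}).\tag{1.1}
$$

Here the interpolant uses $2\nu$ responses at each point. The factor $d_\nu$ exceeds 1 for both of their rules, and equals $3/2$ when $\nu=1$. They assume that $f$ is piecewise continuous and bounded away from zero, and that the errors have a moment of order greater than $8r/(2r+1)$.

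The factor $3/2$ is familiar from the kernel estimator of Gasser and Müller (1979); see Chu and Marron (1991). Published remedies give up some of the locality of the interpolant. One may let $\nu\to\infty$ [Hall and Turlach (1997), Remark 2.2], bin the data [Antoniadis and Pham (1998)], divide by a density estimator [Hall and Patil (1996)] or smooth the design quantiles [Herrmann (1996)]. Other wavelet work on irregular design, such as Cai and Brown (1998), Kovac and Silverman (2000) and Kerkyacharian and Picard (2004), concerns algorithms or rates. For densities that vanish, rates have been obtained by Gaïffas (2005), Chesneau (2007) and Antoniadis, Pensky and Sapatinas (2014). We know of no exact formula like (1.1) in that setting.

In this paper we improve (1.1) in two main respects. First, we obtain the factor 1 with $\nu=1$. The two weights must be allowed to leave $[0,1]$, and we determine the price. If they leave it by at most $\omega$, the best possible factor $d(\omega)$ lies strictly between 1 and $3/2$, and $d(\omega)-1$ decays like an explicit multiple of $\omega^{-2/3}$. Second, we drop the continuity of $f$ and its lower bound. We ask that $1/f$ be integrable, which for $\sigma$ bounded away from zero is exactly what makes (1.1) meaningful, and that the design not be too sparse at the break points of $g$. Because the detail coefficients are clipped, finite error variance suffices. As in (1.1), the target is fixed and $p$ is nonrandom.

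Several ingredients are borrowed. The treatment of squared bias follows Hall and Patil (1995) and Hall and Turlach (1997). Thresholds based on the variances of individual coefficients appear in Kovac and Silverman (2000), and truncation of the summands of a coefficient is a standard device [cf. Delyon and Juditsky (1996)]. Our weights come from a taut string [Davies and Kovac (2001)]. The energy of such strings in tubes of constant width was studied by Lifshits and Setterqvist (2015) and Schertzer (2018). Our tube has random width, and its rare narrow places produce the exponent $2/3$. Section 4 uses a version of truncated variation [Łochowski and Miłoś (2013)] and the generator form of Stein's method [e.g., Braverman and Dai (2017)].

## 2. Methodology

### 2.1. Model for data

Let $X_1<\dots<X_n$ be the ordered values of a random sample $\mathcal X$ from a density $f$ on $\mathcal I=[0,1]$, and suppose

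$$
Y_m=g(X_m)+\sigma(X_m)\xi_m,\qquad 1\le m\le n.
$$

The $\xi_m$ are independent and identically distributed, with mean 0 and variance 1, and are independent of $\mathcal X$. Put $X_0=0$, $X_{n+1}=1$ and $Z_k=X_{k+1}-X_k$. We call $(X_k,X_{k+1}]$ the $k$th gap.

### 2.2. Interpolation rules

A *two-point rule* sets

$$
Y(x)=t(x)Y_k+\{1-t(x)\}Y_{k+1},\qquad x\in(X_k,X_{k+1}],\quad 1\le k\le n-1,
$$

where $t$ is jointly measurable in $x$ and $\mathcal X$ and does not depend on the errors. We take $Y=Y_1$ on $[0,X_1]$, $Y=Y_n$ on $(X_n,1]$ and $Y=0$ off $\mathcal I$. The rule has *overshoot at most* $\omega\ge0$ if $-\omega\le t\le1+\omega$.

Write $Y(x)=\sum_mw_m(x)Y_m$. Let $t_k$ be the average of $t$ over the $k$th gap, with $t_0=0$ and $t_n=1$. The total weight given to $Y_m$ is

$$
W_m=\int w_m=(1-t_{m-1})Z_{m-1}+t_mZ_m.
$$

Local averaging and linear interpolation, the rules of Hall and Turlach with $\nu=1$, both have $t_k=\frac12$ on interior gaps.

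The *balanced rule* with overshoot $\omega$ takes $t\equiv t_k$ on the $k$th gap, where

$$
(t_1,\dots,t_{n-1})\ \text{ minimizes }\ \sum_{m=1}^nW_m^2\ \text{ over }\ [-\omega,1+\omega]^{n-1}.\tag{2.1}
$$

The partial sums $X_k+t_kZ_k$ of the $W_m$ form the taut string from 0 to 1 through the intervals $[X_k-\omega Z_k,\,X_{k+1}+\omega Z_k]$. The rule requires no knowledge of $f$, $g$ or $\sigma$.

### 2.3. Empirical wavelet transform

Let $\phi$ and $\psi$ be compactly supported, Hölder continuous father and mother wavelets, with $\int x^l\psi(x)\,dx=0$ for $0\le l<r$, where $r\ge1$. Put $\kappa=(r!)^{-1}\int x^r\psi(x)\,dx$ and $p_i=2^ip$. The functions

$$
\phi_j(x)=p^{1/2}\phi(px+j),\qquad \psi_{ij}(x)=p_i^{1/2}\psi(p_ix+j),\quad i\ge0,
$$

form an orthonormal basis of $L^2(\mathbb R)$. Extend $g$ by zero off $\mathcal I$, and denote its coefficients by $b_j$ and $b_{ij}$.

Given a constant $K\ge1$, define

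$$
a_{ijm}=\int w_m\psi_{ij},\qquad v_{ij}=\max\Big(n^{-1},\sum_ma_{ijm}^2\Big),
$$

$$
\eta_{ij}=K(v_{ij}/\log n)^{1/2},\qquad \delta_{ij}=8K(v_{ij}\log n)^{1/2}.
$$

Let $[y]_\eta$ be the point of $[-\eta,\eta]$ nearest to $y$. We estimate $b_j$ by $\hat b_j=\int Y\phi_j$ and $b_{ij}$ by $\hat b_{ij}=\sum_m[a_{ijm}Y_m]_{\eta_{ij}}$, and take

$$
\hat g=\sum_j\hat b_j\phi_j+\sum_{i=0}^{q-1}\sum_j\hat b_{ij}\,I(|\hat b_{ij}|\ge\delta_{ij})\,\psi_{ij}.\tag{2.2}
$$

### 2.4. Main theoretical results

Assume that there are finitely many *break points*, including 0 and 1, between which $g$ has $r$ continuous derivatives with finite one-sided limits. The *order* of a break point is the least $s\le r$ for which $g^{(s)}$ jumps there, and is $r$ if there is no such $s$.

Assume that $\sigma$ is bounded and measurable, that $\int_{\mathcal I}f^{-1}<\infty$, and that at each break point $a$, of order $s$,

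$$
\int_{\mathcal I\cap[a-h,a+h]}f^{-1}=O(h^{1-\beta})\ \text{ as }h\to0,\quad\text{for some }0\le\beta<\frac{2s+1}{2r}.\tag{2.3}
$$

If $\inf f>0$, then (2.3) holds with $\beta=0$. Put $\gamma=1$ in that case, and $\gamma=\frac12$ otherwise. Of the tuning parameters assume that, for some $\epsilon>0$,

$$
p^{-1}=o\{(n^{-1}\log n)^{1/(2r+1)}\},\quad p=O(n^{\gamma-\epsilon}),\quad p_q^{-1}=o(n^{-2r/(2r+1)}),\quad p_q=O(n).\tag{2.4}
$$

Finally, assume that $K^2\ge\sup(g^2+\sigma^2)$ for large $n$, and that $K\le n^{o(1)}$; for instance, $K=\log n$. These assumptions, with those of Sections 2.1 and 2.3, will be called (C).

To define the variance factor, put

$$
e_L(z_0,\dots,z_L)=\min_{t\in[-\omega,1+\omega]^{L+1}}\ \sum_{m=1}^L\{(1-t_{m-1})z_{m-1}+t_mz_m\}^2 .
$$

With $T_0,T_1,\dots$ independent standard exponential variables, let

$$
d(\omega)=\lim_{L\to\infty}L^{-1}E\,e_L(T_0,\dots,T_L).
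$$

The limit is shown to exist in Section 3.1. Put $D_1=\int_{\mathcal I}\sigma^2f^{-1}$ and $D_2=\kappa^2(1-2^{-2r})^{-1}\int_{\mathcal I}(g^{(r)})^2$.

**Theorem 2.1.** *Assume* (C).

(a) *For the balanced rule with overshoot $\omega=\omega_n\to\infty$, where $\omega_n\le n^{o(1)}$,*

$$
\int E(\hat g-g)^2=D_1n^{-1}p+D_2p^{-2r}+o(n^{-1}p+p^{-2r}).\tag{2.5}
$$

(b) *For the balanced rule with fixed overshoot $\omega\ge0$,*

$$
\int E(\hat g-g)^2=d(\omega)D_1n^{-1}p+D_2p^{-2r}+o(n^{-1}p+p^{-2r}).\tag{2.6}
$$

(c) *For fixed $\omega$ and any sequence of two-point rules with overshoot at most $\omega$, even rules depending on $f$, $g$ and $\sigma$, relation* (2.6) *holds with $\ge$ in place of equality.*

Let $\mathrm{Ai}$ denote the Airy function, and put

$$
\mu(\tau)=-2^{1/3}\,\frac{\mathrm{Ai}'(2^{-2/3}\tau^2)}{\mathrm{Ai}(2^{-2/3}\tau^2)}.
$$

**Theorem 2.2.** *The function $d$ is nonincreasing, and $1<d(\omega)<3/2$ for every $\omega\ge0$. Moreover,*

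$$
\lim_{\omega\to\infty}\omega^{2/3}\{d(\omega)-1\}=c\equiv\int_0^\infty\frac{\{\mu(\tau)-\tau\}^2}{\mu(\tau)}\,d\tau\in(0,\infty).\tag{2.7}
$$

Numerical quadrature gives $c\approx0.37$.

### 2.5. Discussion

**Remark 2.1** (Comparison with (1.1)). The conditions of Hall and Turlach on $f$, $g$, $\sigma$, $p$, $q$ and the errors imply ours. The variance constant in (2.5) is smaller than theirs for every finite $\nu$, and is the one they report for deterministic design (their Remark 2.6). If $D_1,D_2>0$, the best $p$ is asymptotic to $(2rnD_2/D_1)^{1/(2r+1)}$, which (2.4) permits. The minimized error is then asymptotically $(2/3)^{2r/(2r+1)}$ times that given by (1.1) with $\nu=1$. Our estimator differs from theirs in its detail coefficients and thresholds as well as in its interpolant.

**Remark 2.2** (The price of efficiency). Averaging over $2\nu$ responses spreads a jump across $2\nu-1$ gaps. A two-point rule confines it to one gap, but may overshoot there. By Theorems 2.1(c) and 2.2, bounded weights cannot remove the inflation, and the least overshoot giving the factor $1+\epsilon$ is asymptotic to $(c/\epsilon)^{3/2}$ as $\epsilon\to0$. We make no claim about small samples.

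**Remark 2.3** (Sparse design at a jump). Away from the break points, $f$ may have any zeros compatible with $\int f^{-1}<\infty$. At a jump, (2.3) allows $f(x)\asymp|x-a|^\beta$ for $\beta<1/(2r)$. This exponent cannot be raised when the location of the jump is unknown.

Indeed, suppose $f(x)\le C|x-a|^\beta$ near an interior point $a$, and put $h=n^{-1/(1+\beta)}$. With probability bounded away from zero, $[a,a+h]$ contains no design point. Unit steps at $a$ and at $a+h$ then generate the same data, while their squared distance is $h$. Every estimator therefore has error at least a constant multiple of $h$ at one of these two targets. If $\beta\ge1/(2r)$, this is not $o(n^{-2r/(2r+1)})$.

**Remark 2.4** (End points). Condition (2.3) is imposed at 0 and 1 only because $g$ was extended by zero. It may be dropped there if $p$ is a power of 2 and the interval basis of Cohen, Daubechies and Vial (1993) is used. The boundedly many edge wavelets at each level have $r$ vanishing moments, so their coefficients are $O(p_i^{-r-1/2})$. The edge scaling functions alter the function $h_n$ below only on a set of length $O(p^{-1})$. The proof is otherwise unchanged.

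## 3. Proof of Theorem 2.1

### 3.1. Preliminaries

Let $C$ denote a generic constant, and put $R_n=n^{-2r/(2r+1)}$, so that $R_n\le n^{-1}p+p^{-2r}$. Throughout, $1+\omega\le n^{o(1)}$.

Fix a compact interval containing the support of $\psi$, and let $S_{ij}$ be the corresponding interval for $\psi_{ij}$. Only pairs $(i,j)$ for which $S_{ij}$ meets $\mathcal I$ matter. Call such a pair *singular* if $S_{ij}$ contains a break point, and *regular* otherwise. There are boundedly many singular pairs at each level. By Parseval's identity,

$$
\int(\hat g-g)^2=A_1+A_2+A_3,
$$

where $A_1=\sum_j(\hat b_j-b_j)^2$, and $A_2$ and $A_3$ are the contributions of regular and singular pairs, respectively, over all $i\ge0$.

Let $\bar e_L$ be defined like $e_L$, but subject to $t_0=t_L=\frac12$. Joining blocks shows that $E\bar e_L(T_0,\dots,T_L)$ is subadditive in $L$. Resetting $t_0$ and $t_L$ shows that

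$$
e_L^{1/2}\le\bar e_L^{1/2}\le e_L^{1/2}+(\omega+\tfrac12)(z_0+z_L).
$$

Hence $d(\omega)$ exists, and

$$
d(\omega)=\lim_LL^{-1}E\bar e_L=\inf_LL^{-1}E\bar e_L.\tag{3.1}
$$

Both $e_L^{1/2}$ and $\bar e_L^{1/2}$ are minima of Euclidean norms of uniformly bounded linear maps of $z$. They are therefore Lipschitz and homogeneous of degree 1.

### 3.2. Properties of spacings

Let $F$ be the distribution function of $f$. Put $U_k=F(X_k)$, $\Delta_k=U_{k+1}-U_k$ and $\varrho=1/(f\circ F^{-1})$. Then $Z_k=\int_{U_k}^{U_{k+1}}\varrho$ and $\int_0^1\varrho^2=\int f^{-1}$.

Points $u,u'$ lie between the same consecutive $U_k$'s with probability $(1-|u-u'|)^n$. Thus, for $H\in L^2[0,1]$,

$$
E\sum_{k=0}^n\Big(\int_{U_k}^{U_{k+1}}H\Big)^2=\iint H(u)H(u')(1-|u-u'|)^n\,du\,du'\le\frac2n\int H^2.\tag{3.2}
$$

Put $\Delta=\max_k\Delta_k$ and $\bar Z=\max_kZ_k$. The Cauchy–Schwarz inequality gives $Z_k^2\le\Delta_k\int_{X_k}^{X_{k+1}}f^{-1}$, and $P(\Delta>y)\le(n+1)(1-y)^n$. Consequently

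$$
\sum_kZ_k^2\le C\Delta,\qquad \bar Z\le C\Delta^\gamma,\qquad E\Delta^y=O\{(n^{-1}\log n)^y\}\quad\text{for each }y>0.\tag{3.3}
$$

Define $\Phi(x)=\sum_j\phi(x+j)^2$ and $h_n(x)=\sigma^2(x)\Phi(px)$. The function $\Phi$ is continuous and periodic, with mean 1. By the Riemann–Lebesgue lemma for periodic functions,

$$
\int h_nf^{-1}\to D_1.\tag{3.4}
$$

Let $J$ be uniform on $\{1,\dots,n\}$ and independent of everything else, so that $X_J$ has density $f$. Set $Z_k=0$ and $X_k=1$ for $k>n$.

**Lemma 3.1.** *There are variables $T_k$ such that $T_J,T_{J+1},\dots$ are independent, standard exponential and independent of $X_J$, and such that for each fixed $l\ge0$,*

$$
E\{nZ_{J+l}-T_{J+l}/f(X_J)\}^2\to0.
$$

*Also, $h_n(X_{J+l})-h_n(X_J)\to0$ in probability.*

*Proof.* Use Rényi's representation, $T_k=(n-k)\log\{(1-U_k)/(1-U_{k+1})\}$ for $k<n$, and adjoin independent exponentials for $k\ge n$. For each $k$, the sequence $T_k,T_{k+1},\dots$ is independent of $U_k$. This gives the distributional claim.

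Since $\Delta_k=(1-U_k)(1-e^{-T_k/(n-k)})$, we have $n\Delta_{J+l}-T_{J+l}\to0$ in probability. Fourth moments are bounded, so the convergence also holds in mean square. Hence, for continuous $H$,

$$
n\int_{U_{J+l}}^{U_{J+l+1}}H-H(U_J)T_{J+l}\to0\quad\text{in mean square}.
$$

Replacing $H$ by $\varrho$ changes each of the two terms by a variable with second moment at most $2\int(H-\varrho)^2$. For the first term this is (3.2), and for the second it follows from independence. Continuous functions are dense in $L^2$, so the first limit follows.

By (2.4) and (3.3), $p\bar Z\to0$ in probability, which deals with the factor $\Phi$ in $h_n$. For the factor $\sigma^2$, approximate by a continuous $H$ in $L^1(f)$, and note that

$$
E\{|\sigma^2-H|(X_{J+l})\,I(J+l\le n)\}\le\int|\sigma^2-H|f.\qquad\square
$$

In particular, $(nZ_J)^2$ is uniformly integrable. It follows that, for fixed $L$,

$$
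nE\Big(\sum_{k\le L}Z_k^2+\sum_{k\ge n-L}Z_k^2\Big)\to0,\tag{3.5}
$$

the term $k=0$ being obtained from the term $k=n$ by reflecting $\mathcal I$.

### 3.3. Bound for interpolation bias

Let $\bar g=E(Y\mid\mathcal X)$. On a gap containing no jump of $g$ we have $|\bar g-g|\le C(1+\omega)Z_k$. By (3.3), these gaps contribute at most $n^{-1+o(1)}$ to $E\int(\bar g-g)^2$.

On the gap containing an interior jump $a$ we have $|\bar g-g|\le C(1+\omega)$. By (2.3) and the Cauchy–Schwarz inequality, an interval in $\mathcal I$ of length $h$ with end point $a$ has probability at least $C^{-1}h^{1+\beta}$. So this gap has expected length $O(n^{-1/(1+\beta)})$, where $\beta<1/(2r)$.

Put $B_j=\int(\bar g-g)\phi_j$ and $B_{ij}=\int(\bar g-g)\psi_{ij}$. Then

$$
E\Big(\sum_jB_j^2+\sum_{i,j}B_{ij}^2\Big)=E\int(\bar g-g)^2=o(R_n).\tag{3.6}
$$

### 3.4. Calculation of $E(A_1)$

Regard $\boldsymbol\phi(x)=(\phi_j(x))_j$ as an element of $\ell^2$. Then

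$$
E(A_1\mid\mathcal X)=\sum_jB_j^2+\sum_m\sigma^2(X_m)\Big\|\int w_m\boldsymbol\phi\Big\|^2 .
$$

We have $\|\boldsymbol\phi(x)\|^2=p\Phi(px)$ and $\|\boldsymbol\phi(x)-\boldsymbol\phi(y)\|\le Cp^{1/2}(p|x-y|)^\alpha$, where $\alpha$ is a Hölder exponent of $\phi$. Hence $\int w_m\boldsymbol\phi=W_m\boldsymbol\phi(X_m)+\mathbf r_m$, with

$$
\|\mathbf r_m\|\le C(1+\omega)(Z_{m-1}+Z_m)\,p^{1/2}(p\bar Z)^\alpha .
$$

By (3.3) and (2.4),

$$
E\sum_m\|\mathbf r_m\|^2\le n^{o(1)}(p/n)(p/n^\gamma)^{2\alpha}=o(p/n).
$$

Define $V(h)=nE\sum_mh(X_m)W_m^2$. In every case of the theorem $V(1)=O(1)$. This follows from (3.2), directly when $\omega$ is fixed, and after comparison with $t_k\equiv\frac12$ for the balanced rule. Using the Cauchy–Schwarz inequality and (3.6), we obtain

$$
E(A_1)=n^{-1}p\,\{V(h_n)+o(1)\}+o(R_n).\tag{3.7}
$$

*Any rule, with $\omega$ fixed.* For $1\le k\le n-1-L$,

$$
W_{k+1}^2+\dots+W_{k+L}^2\ge e_L(Z_k,\dots,Z_{k+L}).
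$$

Each $m$ belongs to at most $L$ such blocks, so

$$
V(h_n)\ge L^{-1}E\Big\{\min_{1\le l\le L}h_n(X_{J+l})\;e_L(nZ_J,\dots,nZ_{J+L})\,I(J<n-L)\Big\}.
$$

By Lemma 3.1 and the properties of $e_L^{1/2}$ in Section 3.1, the difference

$$
e_L(nZ_J,\dots,nZ_{J+L})-f(X_J)^{-2}e_L(T_J,\dots,T_{J+L})
$$

tends to zero in $L^1$. The subtracted variable is integrable and its law does not depend on $n$. Since $h_n$ is uniformly bounded, the lower bound for $V(h_n)$ equals $L^{-1}(Ee_L)\int h_nf^{-1}+o(1)$. Letting $n\to\infty$ and then $L\to\infty$, we get

$$
\liminf V(h_n)\ge d(\omega)D_1.\tag{3.8}
$$

The same argument applies to $M-h_n$, where $M$ is a constant upper bound for all the $h_n$, and gives

$$
\liminf V(M-h_n)\ge d(\omega)\Big(M\int f^{-1}-D_1\Big).\tag{3.9}
$$

*The balanced rule, with $\omega$ fixed.* Choose a residue class modulo $L$. Form a competitor in (2.1) by setting $t_k=\frac12$ in that class and outside the complete blocks that it determines, and minimizing within each complete block. Averaging over the $L$ classes gives

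$$
\sum_mW_m^2\le L^{-1}\sum_{k=1}^{n-1-L}\bar e_L(Z_k,\dots,Z_{k+L})+4\sum_{k\le L}Z_k^2+4\sum_{k\ge n-L}Z_k^2 .
$$

Lemma 3.1, (3.5) and (3.1) now imply

$$
\limsup V(1)\le d(\omega)\int f^{-1}.\tag{3.10}
$$

Since $V(h_n)=MV(1)-V(M-h_n)$, results (3.8)–(3.10) show that $V(h_n)\to d(\omega)D_1$.

*The balanced rule, with $\omega_n\to\infty$.* The minimum in (2.1) is nonincreasing in $\omega$, so (3.10) holds with every fixed $\omega$ on the right. Theorem 2.2, whose proof uses only Section 3.1, then yields

$$
\limsup E(nW_J)^2=\limsup V(1)\le\int f^{-1}.
$$

We have $\sum_mw_m=1$ and $\sum_m|w_m|\le1+2\omega_n$ on $\mathcal I$. So for Lipschitz $H$,

$$
\Big|\sum_mW_mH(X_m)-\int_{\mathcal I}H\Big|\le C(1+\omega_n)\bar Z .
$$

By (3.3), it follows that $E\{nW_JH(X_J)\}\to E\{H(X_J)/f(X_J)\}$. Lipschitz functions are dense in $L^2(f)$, and $nW_J$ is bounded in mean square, so this limit extends to $H=1/f$. Expanding the square, we find that

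$$
E\{nW_J-1/f(X_J)\}^2\to0.
$$

Therefore $V(h_n)=E\{h_n(X_J)(nW_J)^2\}\to D_1$, by (3.4).

### 3.5. Bounds for deviations

Condition on $\mathcal X$, take $i<q$ and drop the subscripts $ij$. Write

$$
\hat b-b=B+\beta^*+N,\qquad N=\hat b-E(\hat b\mid\mathcal X),
$$

where $\beta^*$ is the bias due to clipping. Since $|[y]_\eta-y|\le y^2/(4\eta)$, we have $|\beta^*|\le K^2v/(4\eta)=\delta/32$.

The variable $N$ is a sum of independent centred terms, bounded by $2\eta$, with total variance at most $K^2v$. By Bernstein's inequality, for $x\ge4$,

$$
P\{|N|>xK(v\log n)^{1/2}\mid\mathcal X\}\le2\exp\Big(-\frac{x^2\log n}{2+4x/3}\Big)\le2n^{-x/2}.
$$

Integrating gives $E\{N^2I(|N|>\delta/2)\mid\mathcal X\}\le C\delta^2n^{-2}$.

Put $G=(\hat b-b)^2I(|\hat b-b|>3\delta/4)$. Considering separately $|N|\le\delta/2$ and $|N|>\delta/2$, we see that

$$
G\le C\{B^2+N^2I(|N|>\delta/2)\}.
$$

Bessel's inequality gives

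$$
\sum_{i<q}\sum_jv_{ij}\le Cp_q/n+\sum_m\int w_m^2\le C(1+\omega)^2 .
$$

Together with (3.6), these bounds prove that

$$
E\sum_{i<q}\sum_jG_{ij}=o(R_n).\tag{3.11}
$$

Let $\mathcal L=\{\hat bI(|\hat b|\ge\delta)-b\}^2$. Then

$$
\mathcal L\le9\min(b^2,\delta^2)+6G,\tag{3.12}
$$

$$
b^2\le\mathcal L\le b^2+G\qquad\text{if }|b|<\delta/4.\tag{3.13}
$$

For (3.12), if $|\hat b-b|>3\delta/4$, use $\mathcal L\le(\delta+|\hat b-b|)^2$. Otherwise, a discarded coefficient has $|b|\le7\delta/4$, and a retained one has $|b|\ge\delta/4$. For (3.13), note that retention forces $|\hat b-b|>3\delta/4>|b|$.

### 3.6. Calculation of $E(A_2)$

By Taylor expansion, uniformly over regular pairs,

$$
b_{ij}=p_i^{-r-1/2}\{\kappa g^{(r)}(x_{ij})+o(1)\},
$$

where $x_{ij}$ is the midpoint of $S_{ij}$. Riemann summation in $j$, followed by summation in $i$, shows that the sum of $b_{ij}^2$ over regular pairs is $D_2p^{-2r}+o(p^{-2r})$.

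Now $\delta_{ij}\ge8(n^{-1}\log n)^{1/2}$. So by the first part of (2.4), $|b_{ij}|<\delta_{ij}/4$ for all regular pairs when $n$ is large. From (3.11) and (3.13),

$$
E(A_2)=D_2p^{-2r}+o(p^{-2r})+o(R_n).\tag{3.14}
$$

### 3.7. Bound for $E(A_3)$

Suppose $S_{ij}$ contains a break point of order $s$. Subtracting a Taylor polynomial of degree $s-1$ (zero if $s=0$) shows that $b_{ij}^2\le Cp_i^{-(2s+1)}$. Hence levels $i\ge q$ contribute $O(p_q^{-1})=o(R_n)$.

For $i<q$, let $Z_k'$ be the length of the intersection of the $k$th gap with $S_{ij}$. Then

$$
\sum_ma_{ijm}^2\le C(1+\omega)^2p_i\sum_k(Z'_k)^2 .
$$

Apply (3.2) to the restriction of $\varrho$ to $F(S_{ij}\cap\mathcal I)$, and use (2.3). This gives $E\delta_{ij}^2\le n^{-1+o(1)}p_i^\beta$. Therefore, uniformly in $i<q$,

$$
E\min(b_{ij}^2,\delta_{ij}^2)\le n^{o(1)}\min(p_i^{-(2s+1)},\,n^{-1}p_i^\beta)\le n^{-(2s+1)/(2s+1+\beta)+o(1)}.
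$$

The restriction on $\beta$ in (2.3) says exactly that $(2s+1)/(2s+1+\beta)>2r/(2r+1)$. There are $O(\log n)$ singular pairs with $i<q$. So (3.11) and (3.12) yield

$$
E(A_3)=o(R_n).\tag{3.15}
$$

### 3.8. Conclusion

By (3.7), (3.14) and (3.15),

$$
\int E(\hat g-g)^2=V(h_n)\,n^{-1}p+D_2p^{-2r}+o(n^{-1}p+p^{-2r}).
$$

The three results for $V(h_n)$ in Section 3.4 give parts (c), (b) and (a), respectively. $\square$

## 4. Proof of Theorem 2.2

### 4.1. Preliminaries

Monotonicity of $d$ is clear from its definition. The choice $t_1=\frac12$ in $\bar e_2(T_0,T_1,T_2)$ gives a sum with expectation 3. The derivative in $t_1$ there is $T_1(T_0-T_2)$, which is almost surely nonzero. Thus $E\bar e_2<3$, and $d(\omega)<3/2$ by (3.1). The inequality $d(\omega)>1$ will follow from monotonicity and (2.7), which we now prove.

Put

$$
x_k=T_0+\dots+T_{k-1},\qquad c_k^-=x_k-\omega T_k,\qquad c_k^+=x_{k+1}+\omega T_k .
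$$

Call $(\Gamma_0,\dots,\Gamma_L)$ a *path* if $c_k^-\le\Gamma_k\le c_k^+$ for all $k$, and call $\Gamma_m-\Gamma_{m-1}$ its $m$th step. Substituting $\Gamma_k=x_k+t_kT_k$ shows that $e_L$ is the least sum of squared steps of a path.

In this section, let $W_1,\dots,W_L$ be the steps of a path $\Gamma$ that minimizes $\sum(W_m-1)^2$. For every path, the sum of the steps differs from $L$ by at most $|x_L-L|+(1+\omega)(T_0+T_L)$, whose mean is $o(L)$ for fixed $\omega$. Hence $L^{-1}E\sum(W_m-1)^2\to d(\omega)-1$.

Choose $L=L(\omega)\ge\omega^2$ so large that the error in this limit is at most $\omega^{-1}$. For $\theta>0$ define

$$
\pi^\pm(\theta)=L^{-1}E\sum_{m=1}^L\{\pm(W_m-1)-\theta\}_+ .
$$

Since $y^2=2\int_0^\infty(|y|-\theta)_+\,d\theta$,

$$
d(\omega)-1=2\int_0^\infty\{\pi^+(\theta)+\pi^-(\theta)\}\,d\theta+O(\omega^{-1}).\tag{4.1}
$$

### 4.2. Reduction to a recursion

Set $W_0=W_{L+1}=1$. The derivative of $\sum(W_m-1)^2$ with respect to $\Gamma_k$ is $2(W_k-W_{k+1})$. So at the minimum, $\Gamma_k=c_k^+$ if $W_{k+1}>W_k$, and $\Gamma_k=c_k^-$ if $W_{k+1}<W_k$.

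Let $\lambda=1+\theta$. On a maximal run $i<m\le j$ of steps exceeding $\lambda$, we therefore have

$$
\sum_{m=i+1}^j(W_m-\lambda)=c_j^--c_i^+-\lambda(j-i).\tag{4.2}
$$

Let $M(\lambda)$ be the largest sum of right-hand sides of (4.2) over families of disjoint intervals $(i,j]\subseteq(0,L]$, the empty family being allowed. For any path, the total excess of its steps over $\lambda$ is at least $M(\lambda)$. By (4.2), the minimizing path attains $M(\lambda)$.

The following path also attains it. Put $\Gamma_0^*=c_0^+$, and let $\Gamma_k^*$ be the point of $[c_k^-,c_k^+]$ nearest to $\Gamma_{k-1}^*+\lambda$. Steps below $\lambda$ end on the upper boundary, and steps above $\lambda$ end on the lower boundary. Start a new stretch at index 0 and at the end of each step below $\lambda$. If a stretch starts at $i$ and its last step above $\lambda$ ends at $j$, its total excess is the right-hand side of (4.2). So the total excess of $\Gamma^*$ is at most $M(\lambda)$, and hence equal to it.

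Thus $\pi^+(\theta)$ may be computed from $\Gamma^*$. Interchanging the two boundaries shows that $\pi^-(\theta)$ may be computed from the path that starts at $c_0^-$ and attempts steps of size $1-\theta$.

### 4.3. Bound for $\pi^\pm$

By (4.2) and its mirror image, a maximal run $(i,j]$ contributes at most

$$
\sum_{k=i}^{j-1}\{\pm(T_k-1)-\theta\}-\omega T_j
$$

to the sum defining $\pi^\pm(\theta)$. Each $j$ ends at most one run, and $T_j$ is independent of the earlier $T_k$. Put

$$
S(\theta)=\sup_{l\ge0}\sum_{k=1}^l\{\pm(T_k-1)-\theta\}.
$$

Then

$$
\pi^\pm(\theta)\le E\{S(\theta)-\omega T_0\}_+\le E\{S(\theta)^2\}/(2\omega).
$$

For $0\le y\le\frac12$ we have $Ee^{\pm y(T_0-1)}\le e^{y^2}$. So for $\theta\le1$, the maximal inequality for supermartingales gives $P\{S(\theta)>x\}\le e^{-\theta x/2}$. For $\theta>1$, use $S(\theta)\le\{S(1)-(\theta-1)\}_+$. In both cases $E\{S(\theta)^2\}\le C\theta^{-2}$.

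Put $\varepsilon=\omega^{-1/3}$. The functions $\pi^\pm$ have Lipschitz constant 1, so we conclude that

$$
\varepsilon^{-1}\pi^\pm(\varepsilon\tau)\le C\min(1,\tau^{-2})\qquad\text{for all }\tau>0.\tag{4.3}
$$

### 4.4. Calculation of the limit of $\pi^\pm$

Fix $\tau>0$ and take $\theta=\varepsilon\tau$. Constants in this step may depend on $\tau$. For the appropriate path from Section 4.2, put $V_k=\pm\varepsilon(\Gamma_k^*-x_{k+1})$. Then $V_k$ is the point of $[-\lambda_-T_k,\lambda_+T_k]$ nearest to

$$
\tilde V_k=V_{k-1}\pm\varepsilon(1-T_k)+\varepsilon^2\tau,
$$

where each of $\lambda_-,\lambda_+$ is $\varepsilon^{-2}$ or $\varepsilon^{-2}+\varepsilon$. With $P_k=(V_k-\tilde V_k)_+$,

$$
\varepsilon^{-1}\pi^\pm(\varepsilon\tau)=\varepsilon^{-2}L^{-1}\sum_{k=1}^LEP_k.\tag{4.4}
$$

We evaluate the right-hand side with a test function. Write $\mu=\mu(\tau)$ and

$$
u(y)=\mathrm{Ai}(2^{1/3}y+2^{-2/3}\tau^2)\big/\mathrm{Ai}(2^{-2/3}\tau^2).
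$$

Then $u''=(\tau^2+2y)u$, $u(0)=1$ and $u'(0)=-\mu$. Put $A=(\mu-\tau)/(2\mu)$ and

$$
\zeta(y)=\begin{cases}Ae^{-\tau y}u(y),&y\ge0,\\ (1-A)e^{-\tau y}u(-y),&y<0.\end{cases}
$$

Let $\chi=\zeta$ on $[0,\infty)$, and $\chi=1-\zeta$ on $(-\infty,0)$. The choice of $A$ makes $\chi$ continuously differentiable at 0. The function $\zeta$ and its derivatives decay faster than any power, so $\chi$ is bounded and $\chi'$ is bounded and Lipschitz.

Let $\langle v\rangle$ denote the interval with end points 0 and $v$. On each half-line, $\frac12\zeta''+\tau\zeta'=|y|\zeta$. Therefore

$$
\tfrac12\chi'(v)+\tau\chi(v)-\int_{\langle v\rangle}|y|\zeta(y)\,dy=-\frac{(\mu-\tau)^2}{4\mu}\qquad\text{for all }v.\tag{4.5}
$$

Indeed, the left-hand side is continuous, has zero derivative for $v\ne0$, and takes the stated value at $v=0$.

Put $H(v)=\int_0^v\chi$. Condition on $V_{k-1}=v$, which is independent of $T_k$. Taylor expansion gives, uniformly in $v$,

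$$
E\{H(\tilde V_k)-H(v)\}=\varepsilon^2\{\tfrac12\chi'(v)+\tau\chi(v)\}+O(\varepsilon^3).\tag{4.6}
$$

Let $\lambda_y=\lambda_+$ for $y>0$, and $\lambda_y=\lambda_-$ for $y<0$. From the definitions of $V_k$ and $P_k$,

$$
H(V_k)-H(\tilde V_k)-P_k=-\int_{\langle\tilde V_k\rangle}\zeta(y)\,I(T_k<|y|/\lambda_y)\,dy.\tag{4.7}
$$

The event in this indicator has probability at most $\varepsilon^2|y|$, and on it $|\tilde V_k-v|\le C\varepsilon(1+|y|)$. So replacing $\langle\tilde V_k\rangle$ by $\langle v\rangle$ changes the expectation of (4.7) by at most

$$
\varepsilon^2\int|y\zeta(y)|\,I\{|y-v|\le C\varepsilon(1+|y|)\}\,dy .
$$

This is $O(\varepsilon^3)$ uniformly in $v$, because for small $\varepsilon$ the range of integration has length $O\{\varepsilon(1+|v|)\}$, and on it $1+|y|\asymp1+|v|$.

Furthermore, $P(T_k<|y|/\lambda_y)=\varepsilon^2|y|+O\{\varepsilon^4(1+y^2)\}$. Combining these estimates with (4.5)–(4.7), we obtain, uniformly in $v$,

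$$
E\{H(V_k)-H(v)-P_k\}=-\varepsilon^2\frac{(\mu-\tau)^2}{4\mu}+O(\varepsilon^3).
$$

Take expectations over $V_{k-1}$ and sum over $1\le k\le L$. The terms in $H$ telescope, and $E|H(V_k)|\le CE|V_k|\le C\varepsilon^{-2}$. Since $L\ge\varepsilon^{-6}$, it follows from (4.4) that

$$
\varepsilon^{-1}\pi^\pm(\varepsilon\tau)\to\frac{\{\mu(\tau)-\tau\}^2}{4\mu(\tau)}\qquad\text{as }\omega\to\infty.\tag{4.8}
$$

### 4.5. Conclusion

Substitute $\theta=\varepsilon\tau$ in (4.1) and multiply by $\omega^{2/3}=\varepsilon^{-2}$. By (4.3), (4.8) and dominated convergence, $\omega^{2/3}\{d(\omega)-1\}\to c<\infty$. The integrand defining $c$ is continuous and nonnegative, and equals $\mu(0)>0$ at $\tau=0$. Hence $c>0$, which completes the proof. $\square$

## References

Antoniadis, A., Pensky, M. and Sapatinas, T. (2014). Nonparametric regression estimation based on spatially inhomogeneous data: minimax global convergence rates and adaptivity. *ESAIM Probab. Stat.* **18** 1–41.

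Antoniadis, A. and Pham, D. T. (1998). Wavelet regression for random or irregular design. *Comput. Statist. Data Anal.* **28** 353–369.

Braverman, A. and Dai, J. G. (2017). Stein's method for steady-state diffusion approximations of $M/Ph/n+M$ systems. *Ann. Appl. Probab.* **27** 550–581.

Cai, T. T. and Brown, L. D. (1998). Wavelet shrinkage for nonequispaced samples. *Ann. Statist.* **26** 1783–1799.

Chesneau, C. (2007). Regression with random design: a minimax study. *Statist. Probab. Lett.* **77** 40–53.

Chu, C.-K. and Marron, J. S. (1991). Choosing a kernel regression estimator. *Statist. Sci.* **6** 404–436.

Cohen, A., Daubechies, I. and Vial, P. (1993). Wavelets on the interval and fast wavelet transforms. *Appl. Comput. Harmon. Anal.* **1** 54–81.

Davies, P. L. and Kovac, A. (2001). Local extremes, runs, strings and multiresolution. *Ann. Statist.* **29** 1–65.

Delyon, B. and Juditsky, A. (1996). On minimax wavelet estimators. *Appl. Comput. Harmon. Anal.* **3** 215–228.

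Gaïffas, S. (2005). Convergence rates for pointwise curve estimation with a degenerate design. *Math. Methods Statist.* **14** 1–27.

Gasser, Th. and Müller, H.-G. (1979). Kernel estimation of regression functions. *Lecture Notes in Math.* **757** 23–68. Springer, Heidelberg.

Hall, P. and Patil, P. (1995). Formulae for mean integrated squared error of nonlinear wavelet-based density estimators. *Ann. Statist.* **23** 905–928.

Hall, P. and Patil, P. (1996). On the choice of smoothing parameter, threshold and truncation in nonparametric regression by nonlinear wavelet methods. *J. Roy. Statist. Soc. Ser. B* **58** 361–377.

Hall, P. and Turlach, B. A. (1997). Interpolation methods for nonlinear wavelet regression with irregularly spaced design. *Ann. Statist.* **25** 1912–1925.

Herrmann, E. (1996). On the convolution type kernel regression estimator. Preprint 1833, Fachbereich Mathematik, Darmstadt.

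Kerkyacharian, G. and Picard, D. (2004). Regression in random design and warped wavelets. *Bernoulli* **10** 1053–1105.

Kovac, A. and Silverman, B. W. (2000). Extending the scope of wavelet regression methods by coefficient-dependent thresholding. *J. Amer. Statist. Assoc.* **95** 172–183.

Lifshits, M. and Setterqvist, E. (2015). Energy of taut strings accompanying Wiener process. *Stochastic Process. Appl.* **125** 401–427.

Łochowski, R. M. and Miłoś, P. (2013). On truncated variation, upward truncated variation and downward truncated variation for diffusions. *Stochastic Process. Appl.* **123** 446–474.

Schertzer, E. (2018). Renewal structure of the Brownian taut string. *Stochastic Process. Appl.* **128** 487–504.
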